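# The Limits of Certified Data Removal from the Hessian Alone in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the sample size $n$ and the dimension $p$ are proportional, Zou et al. (2025) argued that one Newton step followed by Laplace noise cannot be both certified and accurate. We ask whether any better use of the same information could succeed. One Newton step reads only the fitted weights, the Hessian and the deleted observation. For ridge logistic regression with Gaussian features, we consider all algorithms that read these inputs and imitate a randomized version of the retrained weights. Suppose an $\epsilon$-certificate must hold with probability $1-\phi$ for $N$ possible requests. We show that the optimal generalization error divergence is of order
$$\frac1{1+\epsilon+\phi\sqrt n/N}.$$
Hence, for fixed $\epsilon$, no such algorithm serves all $n$ users with vanishing error. In contrast, one Newton step followed by rounding serves any $o(\sqrt n)$ prespecified users with $\epsilon=0$ and vanishing error.

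## 1. Introduction

Certified data removal updates a trained model so that the result is statistically indistinguishable from retraining without the deleted data. A standard method takes one Newton step and hides the remaining error with noise (Guo et al., 2020; Sekhari et al., 2021). Once the Hessian is stored, this step never touches the retained data. A second step does, because it needs the gradient at a new point.

Zou et al. (2025) studied this method for $n\asymp p$. They proved that two steps with isotropic Laplace noise are certified and accurate, and gave heuristic and numerical evidence that one step is not. Pandey et al. (2025) restored the single step by weakening the certificate. Under the original certificate, the failure could still be due to the Newton formula, the shape of the noise, or the decision to add noise at all. This suggests the following question:

> **Can any algorithm certify accurate removal using only what one Newton step reads, and if so, for how many users?**

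We make the following contributions.

1. We determine, up to constant factors, the optimal trade-off among accuracy, the certificate level $\epsilon$, the failure probability $\phi$, and the number $N$ of requests covered.
2. The trade-off has two consequences.
   - (a) If every user must be covered, the obstacle is a lack of information. One Newton step with Laplace noise is already rate-optimal.
   - (b) Accuracy becomes possible exactly when the expected number of uncovered users may grow faster than $\sqrt n$. It is then possible even with $\epsilon=0$.
3. We develop two tools for the lower bound: a resampling of the data that preserves its law, its fit and its Hessian, and a packing bound that tolerates failure of the certificate on half of all pairs.

## 2. Our framework

### 2.1 Regularized ERM and the Newton step

Let $\mathcal D=\{(y_j,x_j)\}_{j\le n}$ with $y_j\in\{\pm1\}$ and $x_j\in\mathbb R^p$. Put $\ell(z)=\log(1+e^{-z})$ and
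$$L(\beta)=\sum_{j=1}^n\ell(y_jx_j^\top\beta)+\frac\lambda2\|\beta\|^2,\qquad \hat\beta=\arg\min L,\qquad G=\nabla^2L(\hat\beta).$$
Removing observation $i$ gives $\mathcal D_{\setminus i}$, $L_{\setminus i}$ and $\hat\beta_{\setminus i}$. With $G_{\setminus i}=\nabla^2L_{\setminus i}(\hat\beta)$, the one-step Newton estimator is
$$\tilde\beta_{\setminus i}=\hat\beta+h_i,\qquad h_i=\ell'(y_ix_i^\top\hat\beta)\,G_{\setminus i}^{-1}y_ix_i .$$
It is a function of $(\hat\beta,G,x_i,y_i)$.

### 2.2 Hessian-only algorithms, certifiability and accuracy

We allow a public random seed $\omega$, independent of $\mathcal D$.

**Definition 2.1 (Hessian-only algorithm).** Such an algorithm consists of two Markov kernels $P,Q$ into $\mathbb R^p$. On request $i$ it outputs a draw from
$$P_i=P(\,\cdot\mid\hat\beta,G,i,x_i,y_i,\omega).$$
Its reference output, produced by training on $\mathcal D_{\setminus i}$ and receiving an empty request, has law
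$$Q_i=Q(\,\cdot\mid\hat\beta_{\setminus i},S(\mathcal D_{\setminus i}),\omega).$$
Here $S$ is any statistic that is unchanged when one orthogonal matrix is applied to all feature vectors.

The kernels need not be additive, continuous or efficiently computable. The form of $Q_i$ follows Zou et al., who interpret the reference as a randomized version of the retrained weights. The statistic $S$ also permits calibration to quantities such as the spectrum of the Hessian.

*Remark.* The definition excludes references that depend on the eigenvectors of the retained Hessian, and references obtained by perturbing the training objective. We make no claim about those.

Write $\mu\approx_\epsilon\mu'$ if $e^{-\epsilon}\mu'(\mathcal T)\le\mu(\mathcal T)\le e^\epsilon\mu'(\mathcal T)$ for every measurable $\mathcal T$.

**Definition 2.2 (Certifiability).** The algorithm is *$(\phi,\epsilon)$-PAR for $N$ requests* if
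$$\mathbb P_{\mathcal D,\omega}\big(P_i\approx_\epsilon Q_i\text{ for all }i\le N\big)\ge1-\phi .$$

Each request deletes one observation from the original dataset. For $N=n$ this is the probabilistically certified approximate removal (PAR) of Zou et al. with one deletion, written with weak inequalities so that $\epsilon=0$ is allowed. A lower bound for this case applies to every larger deletion budget.

**Definition 2.3 (Accuracy).** For a fresh observation $(y_0,x_0)$ and $\beta\sim P_i$, the generalization error divergence of Zou et al. is
$$\mathrm{GED}_i=\mathbb E\big(|\ell(y_0x_0^\top\beta)-\ell(y_0x_0^\top\hat\beta_{\setminus i})|\ \big|\ \mathcal D,\omega\big).$$
We set $\mathcal R_N=\max_{i\le N}\mathbb E\min\{1,\mathrm{GED}_i\}$.

Because of the truncation, a constant lower bound on $\mathcal R_N$ rules out convergence to zero in probability.

### 2.3 Ball rounding

We use the random ball partition of Charikar et al. (1998), in the periodic form of Andoni and Indyk (2006). Fix $\tau>0$. In $\mathbb R^\kappa$, let the seed contain independent, uniformly shifted copies $\mathcal L_1,\mathcal L_2,\dots$ of the lattice $4\tau\sqrt\kappa\,\mathbb Z^\kappa$. To round $u$, find the first $\mathcal L_j$ with a point within distance $\tau\sqrt\kappa$ of $u$, and return that point.

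For $u\in\mathbb R^p$, split the coordinates into $\lceil p/\kappa\rceil$ groups of size at most $\kappa$ and round each group in its own dimension. Call the result $\mathrm{Round}_{\kappa,\tau}(u)$. The *rounded Newton* algorithm outputs $\mathrm{Round}_{\kappa,\tau}(\tilde\beta_{\setminus i})$, and its reference is $\mathrm{Round}_{\kappa,\tau}(\hat\beta_{\setminus i})$.

### 2.4 Notations

The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. We write $\|\cdot\|_{\rm Fr}$ for the Frobenius norm, $\mathbb I$ for an identity matrix, and $\mathrm P_F$ for the projection onto a subspace $F$. Squares of vectors are entrywise. "With high probability" means with probability $1-o(1)$.

## 3. Our contributions

### 3.1 Main assumptions

**Assumption A.** $\lambda>0$ is fixed and $n/p\to\gamma_0\in(0,\infty)$.

**Assumption B.** The observations are i.i.d., with $x_j\sim\mathcal N(0,\mathbb I/p)$ and $\mathbb P(y_j=1\mid x_j)=(1+e^{-x_j^\top\beta^*})^{-1}$.

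Up to a constant rescaling of the features, this is the model in the experiments of Zou et al. The vector $\beta^*$ is arbitrary, and the algorithm may know it. Throughout, $n$ is sufficiently large, and positive constants $c,C,c_0,\dots$ depend only on $\lambda$ and $\gamma_0$.

### 3.2 Main theorems and their implications

We address two questions.

- $\mathcal Q_1$: For fixed $\epsilon$, can a Hessian-only algorithm cover all $n$ requests with vanishing error?
- $\mathcal Q_2$: If not, how many requests can it cover, and how many must it leave out?

**Theorem 3.1.** *Under Assumptions A and B there are $c,c_0>0$ with the following property. Let $1\le N\le n$, $0\le\phi\le c_0$ and $0\le\epsilon\le c_0n$. Every Hessian-only algorithm that is $(\phi,\epsilon)$-PAR for $N$ requests satisfies*
$$\mathcal R_N\ge\frac{c}{1+\epsilon+\phi\sqrt n/N}.$$

**Theorem 3.2.** *Under Assumptions A and B, let $\exp(-n^{1/3})\le\phi\le1$ and $1\le N\le n$.*

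*(a) For $0<\epsilon\le n$, one Newton step with isotropic Laplace noise is $(\phi,\epsilon)$-PAR for $n$ requests, with $\mathcal R_n\le C/\epsilon$.*

*(b) For $1\le\kappa\le p$ and a suitable $\tau$, rounded Newton is $(\phi,0)$-PAR for $N$ requests, with $\mathcal R_N\le CN/(\phi\sqrt\kappa)$.*

The proofs are in Sections A.5 and A.2. Part (a) is the guarantee of Zou et al., without logarithmic factors.

A constant output is always certified and has $\mathcal R_N\le1$. Take the best of this algorithm, (a), and (b) with $\kappa=p$. On the common range of the two theorems,
$$\inf\mathcal R_N\asymp\frac1{1+\epsilon+\phi\sqrt n/N}.$$

**Corollary 3.3.** *Fix $\epsilon\ge0$, and let $N_{\rm fail}$ count the $i\le n$ with $P_i\not\approx_\epsilon Q_i$. If a Hessian-only algorithm has $\mathcal R_n\to0$, then $\mathbb EN_{\rm fail}/\sqrt n\to\infty$. Conversely, for $1\le M\le\sqrt n$, rounded Newton achieves $\mathbb EN_{\rm fail}\le M\sqrt n$ and $\mathcal R_n\le C/M$, with $\epsilon=0$.*

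The answers are therefore as follows.

- $\mathcal A_1$: No. The error is at least $c/(1+\epsilon)$, even with a small constant failure probability and unlimited computation.
- $\mathcal A_2$: For fixed $\epsilon$, both $\phi$ and $\mathcal R_N$ can vanish if and only if $N=o(\sqrt n)$. In the whole dataset, slightly more than $\sqrt n$ users must be left out on average, and all others can be removed exactly.

*Remark.* Rounding takes expected time $p(2\kappa)^{O(\kappa)}$, so our rate-optimal choice $\kappa=p$ is not polynomial-time. With $\kappa=\lfloor\sqrt{\log n}\rfloor$ it takes time $n^{1+o(1)}$. Taking $\phi=\kappa^{-1/4}$ then still gives $\epsilon=0$, $\phi\to0$ and $\mathcal R_N\to0$ for every fixed $N$.

### 3.3 Why the Hessian is insufficient

Fix a unit vector $e_*$ with $\beta^*\in\mathbb Re_*$, and let $\mathcal U$ be the group of orthogonal matrices fixing $e_*$.

#### 3.3.1 Datasets that the Hessian cannot distinguish

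The first lemma shows that the inputs leave $\hat\beta_{\setminus i}$ undetermined at scale $n^{-1/2}$. It also shows that the undetermined directions differ from one request to another.

**Lemma 3.4.** *Let $N\le\sqrt n$. There is a coupling $(\mathcal D,\mathcal D')$ with the following properties.*

*(i) Both datasets satisfy Assumption B. Their joint law is unchanged when any $U\in\mathcal U$ is applied to all features.*

*(ii) They have the same $\hat\beta$, the same $G$, and the same first $N$ observations.*

*(iii) With probability at least $0.8$, there are distinct $i_1,\dots,i_J\le N$, with $J=\lceil c_1N\rceil$, and a subspace $F_0\ni e_*$ of dimension at most $3$, such that the following holds. Put $b_l=\hat\beta_{\setminus i_l}(\mathcal D)$, $b_l'=\hat\beta_{\setminus i_l}(\mathcal D')$ and $F_l=F_{l-1}+\mathrm{span}(b_l,b_l')$. Then for all $l\le J$,*
$$\mathrm{dist}(b_l,\mathbb Re_*)\ge c_2\sqrt n,\qquad \mathrm{dist}(b_l,F_{l-1})\ge c_2,\qquad \mathrm{dist}(b_l,F_{l-1}+\mathbb Rb_l')\ge \frac{c_2}{\sqrt n}.$$

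#### 3.3.2 Packing when the certificate can fail

If both datasets are certified, their reference laws are $2\epsilon$-close. A usual packing argument would chain about $n$ such comparisons. That is not available here, since a chain of that length will typically contain a failed comparison. Rounding exploits exactly this. The next lemma replaces the chain.

**Lemma 3.5.** *There is an absolute constant $c_*>0$ with the following property. Let $\mathbb S$ be a sphere of radius $R$ in a $d$-dimensional affine subspace of $\mathbb R^p$, and let $\theta\mapsto Q_\theta$ be a Markov kernel from $\mathbb S$ to $\mathbb R^p$. Suppose that*

1. *a uniformly random pair $(\theta,\theta')$ at angle $\alpha$ has $Q_\theta\approx_\epsilon Q_{\theta'}$ with probability at least $1/2$;*
2. *the set $\mathcal G=\{\theta:Q_\theta(B(\theta,\rho))\ge e^{-\epsilon}/2\}$ has uniform measure at least $7/8$, where $B(\theta,\rho)$ is the closed ball.*

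*Then $\rho\ge kR\alpha/10$ for every integer $k\ge1$ with $k(\alpha+d^{-1/2}+\epsilon/d)\le c_*$.*

The proof follows a particle that moves along great circles and changes direction when a comparison fails. By concentration of measure, a change of order $d^{-1/2}$ per step suffices. The particle therefore travels almost straight for $c\sqrt d$ steps, however the failures are arranged. This is the source of the threshold $\sqrt n$.

## 4. Related work

### 4.1 Summary of the existing results

In the proportional regime, Pandey et al. (2025) prove that one Newton step suffices under Gaussian certifiability. Shang et al. (2026) treat sequential deletions and show that their iteration counts are sharp for a prescribed Newton rule and tolerance. Rubinstein and Hopkins (2026) give matching bounds, up to logarithms, on the one-step error when $p\ll\sqrt n$. These results concern particular update rules.

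The closest lower bounds are those of Radić et al. (2026). They use datasets with the same trained model but different retrained models, an idea that also underlies Lemma 3.4. Their unlearner has no side information, and their certificate must hold on every dataset, so specially constructed examples suffice. A PAR algorithm may ignore such examples. Our datasets must be typical and must also share their Hessian.

Regehr et al. (2026) prove packing bounds on excess risk when the whole dataset is stored. In that setting retraining has zero GED. Packing arguments for pure privacy go back to Hardt and Talwar (2010).

### 4.2 Detailed comparison with Zou et al. (2025) and Pandey et al. (2025)

The case against one step in Zou et al. combines an upper bound on the Newton error, a heuristic calculation for Laplace noise, and simulations. Theorem 3.1 proves their conclusion in the logistic model, for every update and randomization in Definition 2.1. Theorem 3.2(b) shows that the conclusion depends on requiring the certificate for all requests at once.

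Pandey et al. attribute the second step to a mismatch between $\epsilon$-certificates and noise addition. For $N=o(\sqrt n)$ our results support this view, since rounding achieves vanishing error. For $N\gtrsim\sqrt n$, abandoning additive noise gains at most a constant factor.

### 4.3 Literature on rounding and related techniques

Ginart et al. (2019) used quantization for data deletion in clustering. Rounding is also a standard route to replicability, where its cost is governed by isoperimetry (Hopkins et al., 2024). Our upper bound applies this known tool, and the main new work is the lower bound.

Lemma A.1 is a leave-one-out argument in the style of Rahnama Rad and Maleki (2020). Lemma B.2 is a Kac–Rice type formula, obtained from the change of variables used for objective perturbation by Chaudhuri et al. (2011). Chaining along a circle resembles the rotation argument of Kindler and O'Donnell (2012). The particle in Lemma 3.5 is inspired by the bouncy particle sampler (Bouchard-Côté et al., 2018).

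## Appendix A. Detailed proofs

Section A.1 expands the Newton error, and Section A.2 deduces the upper bounds. Sections A.3 and A.4 prove the two lemmas of Section 3.3, and Section A.5 combines them. The standard facts (F1)–(F4) are stated in Appendix B.

From now on $x_j$ denotes the signed feature $y_jx_j$, and $X$ is the matrix with these rows. The rows are i.i.d. and independent of the labels, which we never alter. Their density is the $\mathcal N(0,\mathbb I/p)$ density multiplied by $2/(1+e^{-x^\top\beta^*})\le2$. Thus even functions of a row have their Gaussian law, and the part of $X$ orthogonal to $e_*$ is Gaussian and independent of $t=Xe_*$. Put
$$z=X\hat\beta,\quad a=\ell'(z),\quad D=\mathrm{diag}\,\ell''(z),\quad\Lambda=\mathrm{diag}\,\ell'''(z),\quad\delta=\frac{\log n}{\sqrt n}.$$
Then $X^\top a+\lambda\hat\beta=0$ and $G=X^\top DX+\lambda\mathbb I$. Comparison with $\beta=0$ gives $\|\hat\beta\|,\|\hat\beta_{\setminus i}\|\le C\sqrt n$.

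### A.1 The error of one Newton step

**Lemma A.1.**

*(a) With probability at least $1-e^{-c\sqrt n}$, we have $\|X\|\le C$ and $\max_i\|\tilde\beta_{\setminus i}-\hat\beta_{\setminus i}\|\le C/\sqrt n$.*

*(b) With high probability, for all $i$, we have $|z_i|\le C\log n$, $\|X_{\setminus i}h_i\|_\infty\le C\delta$, and*
$$\hat\beta_{\setminus i}=\hat\beta+h_i-\tfrac12G_{\setminus i}^{-1}\sum_{j\ne i}\Lambda_{jj}(x_j^\top h_i)^2x_j+O\Big(\frac{\log n}n\Big).\tag{1}$$

*(c) With high probability, $\mathrm{dist}(\hat\beta,\mathbb Re_*)\ge c\sqrt n$, and at least $cn$ of the $z_j$ lie in a fixed compact interval $\mathcal K\subset(0,\infty)$.*

*(d) With probability at least $0.9$, at least half of the indices $i\le N$ have $|a_i|\ge c$.*

*Proof.* Work on the event $\|X\|\le C$, whose complement has probability at most $e^{-n}$. The first four derivatives of $\ell$ are bounded, so
$$\nabla L_{\setminus i}(\beta+u)-\nabla L_{\setminus i}(\beta)-\nabla^2L_{\setminus i}(\beta)u=\sum_{j\ne i}x_j\Big\{\tfrac12\ell'''(x_j^\top\beta)(x_j^\top u)^2+O(|x_j^\top u|^3)\Big\}.\tag{2}$$
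Expanding to one order less shows that the left side also has norm at most $C\|X_{\setminus i}u\|_4^2$.

(a) Let $d_i=\hat\beta_{\setminus i}-\hat\beta$ and $v_i=\nabla^2L_{\setminus i}(\hat\beta_{\setminus i})^{-1}x_i$. The matrix in $v_i$ is independent of $x_i$. For $\|M\|\le C$ and $g\sim\mathcal N(0,\mathbb I/p)$, the function $\|Mg\|_4$ is $C$-Lipschitz with mean at most $Cn^{-1/4}$. By (F1), all $i$ satisfy $\|X_{\setminus i}v_i\|_4\le Cn^{-1/4}$ with probability at least $1-e^{-c\sqrt n}$.

Apply (2) with $\beta=\hat\beta_{\setminus i}$ and $u=-a_iv_i$. Since $\nabla L_{\setminus i}(\hat\beta)=-a_ix_i$, the gradients at $\beta+u$ and at $\hat\beta$ differ by at most $C/\sqrt n$. Strong convexity gives $\|d_i-a_iv_i\|\le C/\sqrt n$. Hence $\|d_i\|\le C$ and $\|X_{\setminus i}d_i\|_4\le Cn^{-1/4}$. Now apply (2) with $\beta=\hat\beta$ and $u=d_i$. The left side equals $G_{\setminus i}(h_i-d_i)$, which proves (a).

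(b) Gaussian tails give $\|X_{\setminus i}v_i\|_\infty\le\delta$ and $|x_i^\top\hat\beta_{\setminus i}|\le\log n$ for all $i$, with high probability. Thus $\|X_{\setminus i}d_i\|_\infty,\|X_{\setminus i}h_i\|_\infty\le C\delta$, and $|z_i|\le|x_i^\top\hat\beta_{\setminus i}|+C$. In the last use of (2), the cubic term has norm at most $C\|X_{\setminus i}d_i\|_\infty\|X_{\setminus i}d_i\|_4^2\le C\delta/\sqrt n$. Replacing $d_i$ by $h_i$ in the quadratic term costs the same. This proves (1).

(c) Let $\beta_0$ minimize $L$ on $\mathbb Re_*$. It depends only on $t$. Since $\|X\beta_0\|\le C\sqrt n$, half the entries of $X\beta_0$ are bounded, and so $\|\ell'(X\beta_0)\|\ge c\sqrt n$. Given $t$, the part of $\nabla L(\beta_0)$ in $e_*^\perp$ is isotropic Gaussian with coordinate variance $\|\ell'(X\beta_0)\|^2/p$. Hence $\hat\beta\notin\mathbb Re_*$ almost surely, and $\|\nabla L(\beta_0)\|^2\ge cn$ with high probability. As $\nabla L$ is $C$-Lipschitz,
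$$cn\le L(\beta_0)-L(\hat\beta)\le L(e_*e_*^\top\hat\beta)-L(\hat\beta)\le C\,\mathrm{dist}(\hat\beta,\mathbb Re_*)^2 .$$
The optimality condition now gives $\sum_jz_j/(1+e^{z_j})=\lambda\|\hat\beta\|^2\ge cn$. Every summand is at most $1$, and is at most $c/2$ outside a suitable $\mathcal K$. This proves (c).

(d) For large $C$ we have $\mathbb P(|x_i^\top\hat\beta_{\setminus i}|>C)\le1/40$. Apply Markov's inequality to the number of such $i\le N$, and use $|z_i|\le|x_i^\top\hat\beta_{\setminus i}|+C$. ∎

### A.2 Proof of Theorem 3.2

Let $r=C/\sqrt n$ be the bound of Lemma A.1(a).

(a) Add noise with density proportional to $e^{-\epsilon\|b\|/r}$ to both $\tilde\beta_{\setminus i}$ and $\hat\beta_{\setminus i}$. The log-density is $\epsilon/r$-Lipschitz, so all certificates hold on the event of Lemma A.1(a). Since $\mathbb E\|b\|=pr/\epsilon$, Lemma B.1 gives
$$\mathcal R_n\le\frac{r+pr/\epsilon}{\sqrt p}+e^{-c\sqrt n}\le \frac C\epsilon.$$

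(b) Let $u,u'\in\mathbb R^\kappa$ satisfy $\|u-u'\|\le\tau\sqrt\kappa$, and let $B,B'$ be the balls of radius $\tau\sqrt\kappa$ around them. Each $\mathcal L_j$ has at most one point in $B\cup B'$. The first such point is uniform on $B\cup B'$, and the two roundings agree if it lies in $B\cap B'$.

The volumes of the unit balls in dimensions $\kappa-1$ and $\kappa$ have ratio at most $\sqrt\kappa$. The roundings therefore differ with probability at most
$$2\,\mathrm{vol}(B\setminus B')/\mathrm{vol}(B)\le2\|u-u'\|/\tau .$$
This bound is trivial for more distant pairs.

Sum over groups and requests, using Cauchy–Schwarz. The failure probability is at most $e^{-c\sqrt n}+2Nr\sqrt{\lceil p/\kappa\rceil}/\tau$. This is at most $\phi$ for $\tau=4Nr\sqrt{\lceil p/\kappa\rceil}/\phi$. Rounding moves a vector by at most $\tau\sqrt p$, so Lemma B.1 gives $\mathcal R_N\le\tau+C/n\le CN/(\phi\sqrt\kappa)$. ∎

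### A.3 Proof of Lemma 3.5

Translate and rescale so that $\mathbb S$ is the unit sphere of $\mathbb R^d$. A *state* is an orthonormal pair $(\theta,v)$. The map
$$\Phi(\theta,v)=(\theta\cos\alpha+v\sin\alpha,\ v\cos\alpha-\theta\sin\alpha)$$
preserves the uniform law on states. Call $(\theta,v)$ *open* if $Q_\theta\approx_\epsilon Q_{\theta\cos\alpha+v\sin\alpha}$. Let $\mathcal B_\theta$ be the set of $v$ for which $(\theta,v)$ is not open, and let $\nu_\theta$ be the uniform law on the unit sphere of $\theta^\perp$.

**Step 1: a stationary chain.** From an open state, move to $\Phi(\theta,v)$. Otherwise keep $\theta$, and move $v\in\mathcal B_\theta$ to $v'\in-\mathcal B_\theta$. For this move use a coupling of the uniform laws on these two sets that minimizes $\mathbb E\|v-v'\|$.

The relation $\approx_\epsilon$ is symmetric, so $\Phi$ maps the open states onto $\{(\theta,v):v\notin-\mathcal B_\theta\}$. The second kind of move fills exactly the complement. Hence the uniform law is stationary. Start the chain $(\theta_j,v_j)$ from it. By construction, $Q_{\theta_k}\approx_{k\epsilon}Q_{\theta_0}$ and $\|\theta_k-\theta_0\|\le k\alpha$.

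**Step 2: the direction changes slowly.** By (F4) and (F3), the contribution of the second kind of move to the expected change of $v$, given $\theta$, is
$$\sup_{f\ 1\text{-Lipschitz}}\int f\,(1_{\mathcal B_\theta}-1_{-\mathcal B_\theta})\,d\nu_\theta\le\sup_f\int\Big|f-\int f\,d\nu_\theta\Big|\,d\nu_\theta\le\frac1{\sqrt{d-2}}.$$
Thus $\mathbb E\|v_j-v_0\|\le j(\alpha+(d-2)^{-1/2})$. Stationarity and hypothesis 1 give $\mathbb E\langle\theta_{j+1}-\theta_j,v_j\rangle\ge\frac12\sin\alpha$. For small $c_*$ it follows that
$$\mathbb E\langle\theta_k-\theta_0,v_0\rangle\ge\tfrac k2\sin\alpha-k^2\alpha\big(\alpha+(d-2)^{-1/2}\big)\ge0.4\,k\alpha.\tag{3}$$

**Step 3: packing.** Given $\theta_0$, consider the points $\theta\in\mathcal G$ with $\|\theta-\theta_0\|\le k\alpha$ and $Q_\theta\approx_{k\epsilon}Q_{\theta_0}$. Choose a maximal subset $\theta^{(1)},\dots,\theta^{(M)}$ with mutual distances greater than $2\rho$. The balls $B(\theta^{(j)},\rho)$ are disjoint, and each has $Q_{\theta_0}$-mass at least $e^{-(k+1)\epsilon}/2$. Hence $M\le2e^{2k\epsilon}$.

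These points do not depend on $v_0$. If $\theta_k\in\mathcal G$, then $\theta_k$ is within $2\rho$ of one of them. Stationarity gives $\mathbb P(\theta_k\notin\mathcal G)\le1/8$. By (F3), for small $c_*$,
$$\mathbb E\langle\theta_k-\theta_0,v_0\rangle\le2\rho+k\alpha\sqrt{\frac{2\log(3e^{2k\epsilon})}{d-1}}+\frac{k\alpha}8\le2\rho+0.2\,k\alpha .$$
Comparing with (3) proves the lemma. ∎

### A.4 Proof of Lemma 3.4

Let $V=\mathrm{span}(e_*,\hat\beta)$, $\Pi=\mathbb I-\mathrm P_V$ and $W=X\Pi$. We condition on $\mathcal C=(\hat\beta,X\mathrm P_V)$, which determines $t,z,a,D$ and $\Lambda$. By Lemma B.2, $W$ then has density proportional to
$$\det G\cdot\exp(-p\|W\|_{\rm Fr}^2/2)\quad\text{on the subspace }\{W:\ W\mathrm P_V=0,\ a^\top W=0\}.\tag{4}$$

**Step 1: the coupling.** Divide $\mathcal K$ into intervals of length $C/n$. Within each interval, group the indices $j>N$ whose $z_j$ lies there into disjoint *blocks* of seven. At most six indices are left over per interval. For large $C$, Lemma A.1(c) gives at least $cn$ blocks with high probability.

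For a block $I$, let $w$ be the lexicographically first vertex of the polytope
$$\{w\in[-1,1]^I:\ w^\top a_I=w^\top D_Iz_I=w^\top D_It_I=0\}.$$
At least four coordinates of $w$ equal $\pm1$. Define
$$O_I=\mathbb I-\frac{2ww^\top D_I}{w^\top D_Iw}.$$
Direct calculation gives
$$O_I^2=\mathbb I,\quad O_I^\top D_IO_I=D_I,\quad a_I^\top O_I=a_I^\top,\quad O_Iz_I=z_I,\quad O_It_I=t_I .$$
Replacing the rows $X_I$ by $O_IX_I$ therefore preserves $X\mathrm P_V$, $X^\top a$ and $X^\top DX$. So it preserves the minimizer $\hat\beta$ and the Hessian $G$.

Obtain $X'$ by making this replacement independently for each block, with probability
$$\pi_I=(1+e^{\Delta_I})^{-1},\qquad\Delta_I=\tfrac p2\big(\|O_IW_I\|_{\rm Fr}^2-\|W_I\|_{\rm Fr}^2\big).$$
Let $\sigma_I\in\{0,1\}$ indicate whether block $I$ is replaced.

The replacements are commuting linear involutions of the subspace in (4), so they preserve Lebesgue measure on it. They also fix $\det G$. Our rule thus draws a point from the finite orbit of $W$ with probability proportional to (4). Hence $X'$ has the law of $X$. The blocks, the $O_I$ and the $\pi_I$ are unchanged by $\mathcal U$. This proves (i) and (ii).

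Within a block the $z_j$ differ by $O(1/n)$. Hence $O_I$ is within $O(1/n)$ of the reflection $R_I=\mathbb I-2ww^\top/\|w\|^2$, and $E=O_I^\top O_I-\mathbb I=O(1/n)$. Since $\det(\mathbb I+E)=1$, we have $\mathrm{tr}\,E=O(n^{-2})$. It follows that
$$|\Delta_I|=\tfrac p2|\mathrm{tr}(EW_IW_I^\top)|\le C\|W_IW_I^\top-\mathbb I\|+C/n.\tag{5}$$

Define the quadratic map $q_I(u)=\frac12[\Lambda_Iu^2-O_I^\top\Lambda_I(O_Iu)^2]$. For $i\le N$, both datasets have the same $h_i$ and $G_{\setminus i}$. Applying (1) to both gives, with high probability,
$$\hat\beta'_{\setminus i}-\hat\beta_{\setminus i}=G_{\setminus i}^{-1}\sum_I\sigma_IX_I^\top q_I(X_Ih_i)+O\Big(\frac{\log n}n\Big).\tag{6}$$

The map $q_I$ is not degenerate. Choose $j$ with $|w_j|=1$. As $4\le\|w\|^2\le7$, column $j$ of $R_I$ is a unit vector whose entries have absolute value at most $5/7$. Also $|\ell'''|\ge c$ on $\mathcal K$. For the $j$th basis vector $\mathbf e_j$,
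$$|q_I(\mathbf e_j)_j|=\tfrac12|\Lambda_{jj}|\Big(1-\sum_k(R_I)_{kj}^3\Big)+O(1/n)\ge c.\tag{7}$$

**Step 2: reduction to independent Gaussian vectors.** By Lemma A.1 and Gaussian tails for $t$, with high probability $\mathcal C$ yields at least $cn$ blocks and
$$\|X\mathrm P_V\|\le C,\qquad\max_j\|\mathrm P_Vx_j\|\le C\delta,\qquad\|a\|\ge c\sqrt n .$$
Fix such a $\mathcal C$ and put $\bar a=a/\|a\|$, so that $\|\bar a\|_\infty\le C/\sqrt n$. By the last assertion of Lemma B.2, a high-probability event may be checked in the model
$$W=(\mathbb I-\bar a\bar a^\top)Z,$$
where the rows $g_j$ of $Z$ are i.i.d. $\mathcal N(0,\Pi/p)$. We check the new events of Steps 2 and 3 in this model and intersect them with those of Lemma A.1. All estimates hold with high probability, uniformly over blocks and over $i\le N$.

Let $Z^0$ and $X^0$ be $Z$ and $X$ with their first $N$ rows set to zero. Let $A$ be $X\mathrm P_V+(\mathbb I-\bar a\bar a^\top)Z^0$ with its first $N$ rows set to zero. Put $G_0=A^\top DA+\lambda\mathbb I$. Then $A$ and $G_0$ are independent of $g_1,\dots,g_N$.

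We have $\|Z\|\le C$ and $Z_IZ_I^\top=\mathbb I+O(\delta)$. Consequently $\|A\|\le C$, $\|x_j-g_j\|\le C\delta$ for all $j$, and
$$W_IW_I^\top=\mathbb I+O(\delta),\qquad A_IA_I^\top=\mathbb I+O(\delta),\qquad\|X^0-A\|\le\Big\|\sum_{j\le N}\bar a_jg_j\Big\|\le Cn^{-1/4}.$$

By (5), $\pi_I=\frac12+O(\delta)$. Generate $\sigma_I$ by comparing an independent uniform variable with $\pi_I$, and generate $\sigma_I^0$ by comparing the same variable with $\frac12$. The $\sigma_I^0$ are fair coins independent of $Z$. By Markov's inequality, $\sigma_I\ne\sigma_I^0$ for at most $n^{2/3}$ blocks. Define
$$f_i=G_0^{-1}g_i,\qquad m_i=\sqrt n\sum_I\sigma_I^0A_I^\top q_I(A_If_i),\qquad\psi_i=G_0^{-1}m_i .$$
Gaussian tails give $\|f_i\|\le C$ and $\|Af_i\|_\infty\le C\delta$. Hence $\|m_i\|\le C\log n$.

Let $v$ be $g_i$ or $m_i$, and let $u=G_0^{-1}v$. For $j\le N$ with $j\ne i$, the vector $u$ is independent of $g_j$, so $|x_j^\top u|\le C\delta\|u\|$. Therefore
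$$\|(G_{\setminus i}-G_0)u\|\le C\|X^0-A\|\|u\|+C\sqrt N\delta\|u\| .$$
This gives $\|G_{\setminus i}^{-1}v-G_0^{-1}v\|\le Cn^{-1/4}\log n\,\|v\|$. In particular, $h_i=a_if_i+O(n^{-1/4}\log n)$.

Now multiply the sum in (6) by $\sqrt n$ and make three replacements.

- Replace $X_Ih_i$ by $a_iA_If_i$. Stacked over blocks, these vectors have sup norm $O(\delta)$ and are at Euclidean distance $O(n^{-1/4}\log n)$. The cost is $O(n^{-1/4}\log^2n)$.
- Replace $X_I^\top$ by $A_I^\top$. The cost is $O(n^{-1/4}\log n)$.
- Replace $\sigma_I$ by $\sigma_I^0$. The cost is $O(\sqrt n\,n^{1/3}\delta^2)$.

All three costs vanish, and the result is $a_i^2m_i$. We conclude that
$$\hat\beta_{\setminus i}-\hat\beta=a_if_i+o(1),\qquad\sqrt n\,(\hat\beta'_{\setminus i}-\hat\beta_{\setminus i})=a_i^2\psi_i+o(1).\tag{8}$$

**Step 3: near orthogonality.** Condition further on $Z^0$ and $\sigma^0$, and write $\mathbb E_0$ for expectation over $g_1,\dots,g_N$. The pairs $(f_i,\psi_i)$ are i.i.d. Put $\mu=\mathbb E_0\psi_i$ and $\bar\psi_i=\psi_i-\mu$. Since $\lambda\mathbb I\preceq G_0\preceq C\mathbb I$, we have $\mathbb E_0\|f_i\|^2\asymp1$. We claim that also $\mathbb E_0\|\bar\psi_i\|^2\asymp1$, with high probability over $\sigma^0$.

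Let $\xi_I$ be $\sqrt nA_I^\top q_I(A_If_1)$ minus its mean, and set $M_{II'}=\mathbb E_0\langle\xi_I,\xi_{I'}\rangle$. The blocks are disjoint, $\|A\|\le C$, and $\mathbb E_0\|q_I(A_If_1)\|^2\le C/n^2$. Hence $0\preceq M\preceq(C/n)\mathbb I$.

For a unit vector $u\in\mathbb R^I$, the vector $v=A_I^\top u$ has $\|v\|=1+o(1)$ and $\|\mathrm P_Vv\|=o(1)$. Therefore
$$\|v\|\,\|\Pi G_0^{-1}v\|\ge v^\top G_0^{-1}v-o(1)\ge c .$$
So the Gaussian vector $A_If_1$ has covariance $\Sigma\succeq(c/n)\mathbb I$. A quadratic form in this vector with symmetric matrix $T$ has variance $2\|\Sigma^{1/2}T\Sigma^{1/2}\|_{\rm Fr}^2$. Together with (7), this gives $M_{II}\ge c/n$.

Now $\mathbb E_0\|\bar\psi_i\|^2\asymp(\sigma^0)^\top M\sigma^0\le C$. Over the fair coins, this quadratic form has mean at least $\frac14\mathrm{tr}\,M\ge c$. Its variance is at most $C(\|M\mathbf 1\|^2+\|M\|_{\rm Fr}^2)\le C/n$. Chebyshev's inequality proves the claim.

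Set $F_0=\mathrm{span}(e_*,\hat\beta,\mu)$. Consider all inner products among the $2N$ vectors $f_i,\bar\psi_i$, and between these vectors and an orthonormal basis of $F_0$. Apart from the squared norms, all have mean zero. This follows from centering and independence, or from the fact that $f_i$ is odd and $\bar\psi_i$ is even in $g_i$.

The Jacobian of $g_i\mapsto\psi_i$ has norm at most $C\sqrt n\|Af_i\|_\infty$, and $\|\psi_i\|\le C\sqrt n\|Af_i\|_\infty\|g_i\|$. By the Poincaré inequality in (F1), each inner product has variance at most $C\log^4n/n$. Each is a Gaussian polynomial of degree at most four. By (F2) and a union bound, all are within $n^{-2/5}$ of their means.

Thus the Gram matrix of the $2N$ vectors has diagonal entries in $[c,C]$. Its off-diagonal part has Frobenius norm at most $2Nn^{-2/5}$, which is $o(\sqrt N)$ because $N\le\sqrt n$.

**Step 4: selecting the requests.** Work also on the event of Lemma A.1(d). Suppose $l<c_1N$ indices have been chosen. Then $\dim F_l\le\dim F_0+2l$. The sum of the $2l$ largest eigenvalues of the Gram matrix is at most $2Cl+\sqrt{2l}\,o(\sqrt N)$. Therefore
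$$\sum_{i\le N}\big(\|\mathrm P_{F_l}f_i\|^2+\|\mathrm P_{F_l}\bar\psi_i\|^2\big)\le2Cl+o(N).$$
Fix a small constant $\eta>0$. For small $c_1$, the right side is at most $\eta^2N/4$. So some $i$ with $|a_i|\ge c$ has summand at most $\eta^2$.

Let $v$ and $v'$ be the projections of $\hat\beta_{\setminus i}$ and $\sqrt n(\hat\beta'_{\setminus i}-\hat\beta_{\setminus i})$ onto $F_l^\perp$. Recall that $\hat\beta,\mu\in F_l$. By (8) and Step 3, for small $\eta$, both $v$ and $v'$ have norm in $[c,C]$, and the cosine of their angle is at most $\frac12$ in absolute value. Hence
$$\mathrm{dist}(\hat\beta_{\setminus i},F_l)=\|v\|\ge c,\qquad\mathrm{dist}(\hat\beta_{\setminus i},F_l+\mathbb R\hat\beta'_{\setminus i})=\mathrm{dist}\big(v,\mathbb R(v+v'/\sqrt n)\big)\ge\frac c{\sqrt n}.$$
In particular, $i$ was not chosen before, and we set $i_{l+1}=i$.

The remaining bound in (iii) follows from Lemma A.1(c) and $\|\hat\beta_{\setminus i}-\hat\beta\|\le C$. The events used have joint probability at least $0.9-o(1)$. ∎

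### A.5 Proof of Theorem 3.1 and Corollary 3.3

The bound for $N=\lfloor\sqrt n\rfloor$ is at least $c/(1+\epsilon)$, and it implies the claim for all larger $N$. So assume $N\le\sqrt n$.

**Step 1: accuracy of the reference.** Fix any $\bar{\mathcal R}>\mathcal R_N$, and put $\rho=C_1\bar{\mathcal R}\sqrt p$ for a large constant $C_1$. We may assume $C_1\bar{\mathcal R}\le1$. By Lemma B.1 and Markov's inequality, $P_i(B(\hat\beta_{\setminus i},\rho))<\frac12$ has probability at most $C/C_1$. Using the certificate,
$$\mathbb P\big(Q_i(B(\hat\beta_{\setminus i},\rho))<e^{-\epsilon}/2\big)\le\phi+C/C_1\le c_1/100\tag{9}$$
for large $C_1$ and small $c_0$.

**Step 2: fixing a configuration.** Take the coupling of Lemma 3.4, with a common seed. Both datasets give the same $P_i$ for $i\le N$. So with probability at least $1-2\phi$, their reference laws are $2\epsilon$-close for every $i\le N$.

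Apply an independent Haar-distributed $U\in\mathcal U$ to all features. This preserves the joint law and the statistics $S$, and it rotates the retrained weights. By Markov's inequality we can fix one realization of $(\mathcal D,\mathcal D',\omega)$ satisfying Lemma 3.4(iii) such that, over $U$ alone,

- some pair of reference laws fails to be $2\epsilon$-close with probability at most $8\phi$;
- the probability in (9), averaged over $i\le N$, is at most $c_1/25$.

Indeed, each requirement excludes realizations of probability at most $\frac14$, while (iii) has probability at least $0.8$.

Write $Q^l_\theta=Q(\cdot\mid\theta,S(\mathcal D_{\setminus i_l}),\omega)$, and define $Q'^{\,l}_\theta$ from $\mathcal D'$ in the same way. Let
$$B_l=\{Q^l_{Ub_l}\not\approx_{2\epsilon}Q'^{\,l}_{Ub'_l}\},\qquad H_l=B_1^c\cap\dots\cap B_{l-1}^c .$$
The events $H_l\cap B_l$ are disjoint, with total probability at most $8\phi$. So at least three quarters of the $l\le J$ satisfy
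$$\mathbb P_U(H_l\cap B_l)\le32\phi/J.\tag{10}$$
Since $J\ge c_1N$, more than half of them satisfy
$$\mathbb P_U\big(Q^l_{Ub_l}(B(Ub_l,\rho))<e^{-\epsilon}/2\big)\le1/8.\tag{11}$$
Fix an $l$ with both properties. Note that $H_l$ depends only on the restriction of $U$ to $F_{l-1}$.

**Step 3: lengthening the comparison.** Let $r=c_2/\sqrt n$. By Lemma 3.4(iii), some orthogonal map $T$ fixes $F_{l-1}+\mathbb Rb'_l$ pointwise and satisfies $\|Tb_l-b_l\|=r$. Replacing $U$ by $UT$ preserves its law, the event $H_l$ and the point $Ub_l'$. Two applications of (10) give
$$\mathbb P_U\big(H_l\cap\{Q^l_{Ub_l}\not\approx_{4\epsilon}Q^l_{UTb_l}\}\big)\le64\phi/J .$$

Let $T_1$ be the planar rotation that fixes $F_{l-1}$ pointwise and acts in the plane spanned by the projections of $b_l$ and $Tb_l$ onto $F_{l-1}^\perp$, sending $b_l$ to $Tb_l$. The points $T_1^jb_l$ advance by chords of length $r$ along a circle of radius at least $c_2$. For an integer $1\le K\le\sqrt n$, the total angle after $K$ steps is at most $\pi/2$, so
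$$Kr/2\le\|T_1^Kb_l-b_l\|\le Kr .$$
Replace $U$ by $UT_1^j$ for $j<K$ and take a union bound. This gives
$$\mathbb P_U\big(Q^l_{Ub_l}\not\approx_{4K\epsilon}Q^l_{UT_1^Kb_l}\big)\le8\phi+64K\phi/J\le\tfrac12,\tag{12}$$
provided $\phi\le1/32$ and $K\le J/(256\phi)$.

**Step 4: applying Lemma 3.5.** The orbit $\mathcal Ub_l$ is a sphere of radius $R\ge c_2\sqrt n$ in an affine space of dimension $d=p-1$. The pair $(Ub_l,UT_1^Kb_l)$ is uniform among pairs on this sphere at a fixed angle $\alpha$, where $R\alpha\ge Kr/2$ and $\alpha\le C/\sqrt n$. By (11) and (12), Lemma 3.5 applies with $4K\epsilon$ in place of $\epsilon$. With the convention $1/0=\infty$, choose
$$K=\Big\lfloor c_3\min\Big\{\sqrt n,\frac N\phi,\frac n\epsilon\Big\}\Big\rfloor,\qquad k=\Big\lfloor c_4\min\Big\{\sqrt n,\frac n{K\epsilon}\Big\}\Big\rfloor .$$
Here $c_4$ is small enough for the condition on $k$ in that lemma, $c_3\le\min\{c_4,c_1/256,1/32\}$, and $c_0\le c_3$. These choices ensure $K,k\ge1$ and the conditions of (12). The lemma yields
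$$\rho\ge\frac{kKr}{20}\ge c\min\Big\{K,\frac{\sqrt n}\epsilon\Big\}\ge c\sqrt n\,\min\Big\{1,\frac N{\phi\sqrt n},\frac1\epsilon\Big\}.$$
Divide by $C_1\sqrt p$ and let $\bar{\mathcal R}\downarrow\mathcal R_N$. This proves Theorem 3.1.

For Corollary 3.3, let $\phi_i=\mathbb P(P_i\not\approx_\epsilon Q_i)$. After relabeling, Theorem 3.1 with $N=1$ shows that either $\phi_i>c_0$ or $\mathcal R_n\ge c/(1+\epsilon+\phi_i\sqrt n)$. So $\mathcal R_n\to0$ forces $\sqrt n\min_i\phi_i\to\infty$, and $\mathbb EN_{\rm fail}=\sum_i\phi_i$. For the converse, apply Theorem 3.2(b) with $N=1$, $\kappa=p$ and $\phi=M/\sqrt n$, and use the symmetry among requests. ∎

## Appendix B. Technical lemmas

**Lemma B.1.** *If $\|\beta'\|\le C\sqrt n$ and $s=\|\beta-\beta'\|/\sqrt p$, then a fresh signed feature $x_0$ satisfies*
$$c\min\{1,s\}\le\mathbb E|\ell(x_0^\top\beta)-\ell(x_0^\top\beta')|\le s .$$

*Proof.* The upper bound follows from $|\ell'|\le1$. Monotonicity of $\ell$ gives
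$$|\ell(u)-\ell(u')|\ge\frac{\min\{1,|u-u'|\}}{1+e^{|u'|+1}}.$$
With $u=x_0^\top\beta$ and $u'=x_0^\top\beta'$, the right side is even in $x_0$, so we may take $x_0$ Gaussian. Then $|u-u'|\ge s/2$ with probability at least $0.6$, and $|u'|\le C$ with probability at least $0.9$. ∎

**Lemma B.2.** *In the notation of Section A.4, let $\mathbb P_0$ be the law of $(\mathbb I-\bar a\bar a^\top)Z$. Given $\mathcal C$, the law of $W$ has density proportional to $\det G$ with respect to $\mathbb P_0$. Moreover, $\mathbb P(\mathcal E\mid\mathcal C)\le C\,\mathbb P_0(\mathcal E)^{1/2}$ for every event $\mathcal E$. The same bound holds for events involving $Z$ and independent auxiliary variables, when their joint law is tilted by the same density.*

*Proof.* Let $\hat\beta^\eta$ solve $\nabla L(\beta)=\sqrt\eta\,\zeta$, where $\zeta$ is an independent standard Gaussian vector. The map $\nabla L$ is a diffeomorphism of $\mathbb R^p$. Hence $(X,\hat\beta^\eta)$ has law proportional to
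$$\det\nabla^2L(\beta)\,\exp\big(-\|\nabla L(\beta)\|^2/(2\eta)\big)\,\mathbb P(dX)\,d\beta .$$

For fixed $\beta\notin\mathbb Re_*$, define $V,\Pi,W,a$ using $\beta$. Under $\mathbb P(dX)$, the matrix $W$ is Gaussian and independent of $X\mathrm P_V$. The vector $\mathrm P_V\nabla L(\beta)$ depends only on $(\beta,X\mathrm P_V)$, while $\Pi\nabla L(\beta)=W^\top a$. So the conditional law of $W$ is that of $(\mathbb I-s\bar a\bar a^\top)Z$ tilted by the determinant, where
$$s=1-\big(1+\|a\|^2/(p\eta)\big)^{-1/2}.$$

As $\eta\to0$, we have $\hat\beta^\eta\to\hat\beta$ and $s\to1$. Also $\hat\beta\notin\mathbb Re_*$ almost surely, by the proof of Lemma A.1(c). The determinant is a polynomial in $Z$ and is at least $\lambda^p$. Tilted expectations of bounded continuous functions are therefore continuous in $(s,\beta,X\mathrm P_V)$. Passing to the limit proves the first assertion.

With $D$ fixed, the gradient of $X\mapsto\log\det(X^\top DX+\lambda\mathbb I)$ is $2DXG^{-1}$. Its squared Frobenius norm is at most
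$$4\|D\|\,\mathrm{tr}(G^{-1}X^\top DXG^{-1})\le p/\lambda .$$
By (F1) and Jensen's inequality, the normalized density has second moment at most $C$. Cauchy–Schwarz gives the remaining assertions. ∎

### B.1 Adopted lemmata

**(F1)** (Ledoux, 2001.) Let $g$ have independent $\mathcal N(0,1/p)$ coordinates. If $f$ is $L$-Lipschitz, then $\mathbb Ee^{s(f(g)-\mathbb Ef(g))}\le e^{s^2L^2/(2p)}$ for all $s$. For smooth $f$, $\mathrm{Var}\,f(g)\le\mathbb E\|\nabla f(g)\|^2/p$. Under Assumption A, an $n\times p$ matrix with such entries has norm at most $C$ with probability at least $1-e^{-n}$.

**(F2)** (Janson, 1997, Theorem 6.7.) A polynomial $f$ of degree at most four in Gaussian variables satisfies $\mathbb P(|f-\mathbb Ef|>s\sqrt{\mathrm{Var}f})\le Ce^{-c\sqrt s}$, with absolute constants.

**(F3)** (See Ledoux, 2001.) Let $v$ be uniform on the unit sphere of $\mathbb R^m$. Every $1$-Lipschitz $f$ has $\mathrm{Var}\,f(v)\le1/(m-1)$. Also $\mathbb Ee^{\langle u,v\rangle}\le e^{\|u\|^2/(2m)}$, and hence $\mathbb E\max_{j\le M}\langle u_j,v\rangle\le\max_j\|u_j\|\sqrt{2\log M/m}$.

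**(F4)** (Villani, 2009, Theorem 5.10 and Corollary 5.22.) For probability measures $\mu,\mu'$ on a compact Euclidean set, the minimum of $\mathbb E\|v-v'\|$ over couplings equals the supremum of $\int f\,d(\mu-\mu')$ over $1$-Lipschitz $f$. A minimizing coupling can be chosen measurably in $(\mu,\mu')$.
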